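# Recovery and Constrained Optimization of Tame Discontinuous Systems at Nearly the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a bounded, possibly discontinuous function on a cube in $R^n$, definable in an o-minimal structure. We construct one adaptive algorithm that uses $N$ noisy values of $F$, of bounded variance, and with high probability recovers $F$ to within $N^{-1/2+\eta}$ outside a set of volume $N^{-p}$. This holds for all $\eta,p>0$, once $N$ exceeds a threshold depending on $F,\eta,p$ and the variance. Suppose further that $F$ is strongly lower semicontinuous, and is globally subanalytic or an expectation of a bounded globally subanalytic integrand. Then the same data allow $F$ to be minimized to this accuracy over every compact set, relaxed by $N^{-p}$. The exponent $1/2$ is optimal. Only observations are counted, not arithmetic operations.

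**Key words:** Discontinuous Systems, Stochastic Optimization, Constraint Relaxation, Averaged Functions, Adaptive Sampling, O-minimal Structures.

## 1 Introduction

This paper concerns the number of simulations needed to solve

$$\text{minimize } F(x) \tag{1}$$

$$\text{subject to } x\in K\subseteq Q=[0,1]^n, \tag{2}$$

where $K$ is compact and $F$ is a discontinuous function observed with noise.

Ermoliev and Norkin [8], building on Ermoliev, Norkin and Wets [9], replace a strongly lower semicontinuous $F$ by its averages $F^\theta$, and $K$ by a neighborhood. Their approximation does not depend on $K$, so it serves every compact feasible set. Their convergence theorem gives no rate, and it leaves open the cost of obtaining the approximation from simulations.

Later work on discontinuous problems provides successive smoothing procedures (Norkin, Pichler and Kozyriev [15]), convergence of direct search to local minima (Bouchet, Audet and Bourdin [2]) and bounds on mollified gradients (Miasojedow and Zakrzewski [13]). Known global rates under noise depend on a near-optimality dimension (Bartlett, Gabillon and Valko [1]) or on smoothness (Wang, Balakrishnan and Singh [19], Paquier et al. [16]). For Hölder smoothness $s$ the minimax exponent is $s/(2s+n)$. Adaptive sampling is known to help in estimating jump boundaries, under regularity conditions on the boundary (Korostelev [12], Castro, Willett and Nowak [4]).

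We show that a bounded tame function can be recovered, outside a set of superpolynomially small volume, at nearly the rate of estimating one expectation (Theorem 4.2). The dimension, the jumps and arbitrarily sharp cusps do not affect the exponent. For the strongly lower semicontinuous systems described in Section 2 this gives a quantitative form of the relaxation principle of [8]. It holds for all compact $K$ at once and admits noisy inequality constraints (Theorem 5.1). Unlike the minimax results above, ours are asymptotic for each fixed function.

Section 2 introduces the classes of functions. Section 3 contains three geometric lemmas, which Section 4 uses to prove the recovery theorem. Section 5 treats averaged functions and constrained problems. Section 6 gives lower bounds and limitations.

## 2 Some classes of tame functions

**Definition 2.1** *A function is called tame if it is definable, with parameters, in some o-minimal expansion of the real field.*

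Semialgebraic and globally subanalytic functions are tame. These two structures are *polynomially bounded*: a positive definable function of $s$ exceeds some power $s^b$ for all small $s>0$. Polynomial boundedness is not needed in Sections 3 and 4.

Constants $C,c>0$ may depend on the definable families under discussion, but not on their members. We write $\mathbf B$ for the unit ball. Besides definable choice and smooth cell decomposition, we use the following standard facts (see van den Dries [6] and van den Dries and Miller [7]).

**(T1)** In a definable family, the number of connected components is bounded. So is the number of monotonicity intervals of a function on a coordinate line. By the area formula, maps $\Phi:E\to X$ between subsets of $R^n$ that range over a definable family therefore satisfy
$$\int_E|\det D\Phi|\le C\operatorname{vol}X .$$

**(T2)** If $g$ is bounded and definable on $(0,t_0)$, then $t^jg^{(j)}(t)\to0$ as $t\downarrow0$, for every $j\ge1$.

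**(T3)** For $X$ in a definable family of subsets of a cube and $\rho\le 1$, the $\rho$-neighborhood of $\partial X$ has volume at most $C\rho$. (This also follows from Lemma 3.1(b), applied to straight lines.) Hence
$$\operatorname{vol}(X+\rho\mathbf B)\le\operatorname{vol}X+C\rho,\qquad \operatorname{vol}X\le C\operatorname{inradius}X.$$

**(T4)** A definable family of sets has finite Vapnik–Chervonenkis dimension. By [18], the frequencies in $M$ independent samples are within $\gamma$ of the probabilities, uniformly over the family, except with probability $CM^Ce^{-M\gamma^2/8}$.

We also use a consequence of the Remez inequality (Brudnyi and Ganzburg [3]).

**(R)** Fix a cube, a degree and $\lambda>0$. If $E$ is a subset of the cube of measure at least $\lambda$, every polynomial $P$ of that degree satisfies $\sup|P|\le C\int_E|P|$, the supremum being over the cube.

For optimization we need the vector form of the class studied in [8], [9].

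**Definition 2.2** *A system $(F_0,\dots,F_m)$ of lower semicontinuous functions on $Q$ is strongly lower semicontinuous (strongly lsc) if every $x\in Q$ is a limit of common continuity points $x^k$ with $F_i(x^k)\to F_i(x)$ for all $i$.*

**Definition 2.3** *The system is thick with exponent $b$ if, for all small $\rho>0$ and all $x\in Q$,*
$$\operatorname{vol}\{x'\in Q:\ |x'-x|\le\rho,\ F_i(x')\le F_i(x)+\rho\ \text{ for all } i\}\ge\rho^b .$$

**Proposition 2.1** *Let $f=(f_0,\dots,f_m):Q\times[0,1]^d\to[0,1]^{m+1}$ be definable in a polynomially bounded structure, and let $F_i(x)=\int f_i(x,\omega)\,d\omega$. If $(F_0,\dots,F_m)$ is strongly lsc, then it is thick. If $f$ is globally subanalytic, or does not depend on $\omega$, then each $F_i$ is tame.*

**Proof.** Integrals of globally subanalytic functions are definable in the o-minimal structure $R_{\rm an,exp}$ (Cluckers and Miller [5]). This gives the last assertion.

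Put $D(x,x')=|x-x'|+\int|f(x,\omega)-f(x',\omega)|\,d\omega$. By (T1), the functions $f(x,\cdot)$ have uniformly bounded variation on coordinate lines. They are therefore precompact in $L^1$, and $Q$ is totally bounded in the metric $D$.

Write $x'\sim_s x$ if $|x-x'|\le s$ and the set $\{\omega:|f(x,\omega)-f(x',\omega)|>s\}$ contains no ball of radius $s$. This relation is definable. By Markov's inequality and (T3),
$$D(x,x')\le cs^{d+1}\ \Longrightarrow\ x'\sim_sx\ \Longrightarrow\ D(x,x')\le Cs. \tag{3}$$

Let $Q_0$ be the set of points all of whose $D$-balls have positive volume. Its complement is null by separability. It is definable, since by (3) it consists of the $x$ for which every set $\{x':x'\sim_sx\}$ has interior.

A finite net in $Q_0$ shows that $D$-balls of a given radius centered in $Q_0$ have volumes bounded away from zero. By (3) and (T3), the definable function
$$s\mapsto\inf_{x\in Q_0}\operatorname{inradius}\{x'\in Q:x'\sim_sx\}$$
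is positive. It thus exceeds some $s^{b'}$ for small $s$.

Given $x\in Q$, strong lower semicontinuity and the density of $Q_0$ provide $x^\circ\in Q_0$ with $|x^\circ-x|\le s$ and $F_i(x^\circ)\le F_i(x)+s$ for all $i$. So there is a ball of radius $s^{b'}$ on which $|x'-x|\le2s$ and $F_i(x')\le F_i(x)+Cs$. Take $s$ to be a small multiple of $\rho$. □

Bounded globally subanalytic densities and finitely many discrete scenarios can be absorbed into $f$. The next example shows why recovery is difficult.

**Example 2.1** *Let $\zeta:[0,1]\to[1/4,3/4]$ be an unknown analytic function. Put $F(x)=x_1$ if $|x_2-\zeta(x_1)|\le x_1^{10}$, and $F(x)=1$ otherwise. This function is tame and strongly lsc. Its $\varepsilon$-optimal points occupy a volume of order $\varepsilon^{11}$, so an estimate with very small mean square error can miss all of them.*

## 3 Polynomial curves and boxes

Let $I=[-1,1]$.

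**Definition 3.1** *A box of degree $r$ is a map $A:R^n\to R^n$ of the form*
$$A_j(z)=p_j(z_1,\dots,z_{j-1})+w_jz_j,\qquad w_j>0,$$
*where the $p_j$ are polynomials of degree at most $r$. Its center is $A(0)$. When a box is treated as a set, we mean $A(I^n)$.*

Such a map has constant Jacobian and a polynomial inverse of degree at most $r^{n-1}$. The *density* of a set $X$ in the box is the fraction of the volume of $A(I^n)$ that lies in $X$.

The first lemma says that polynomial extrapolation enlarges a definable set only by a bounded factor. The idea of choosing curves definably and integrating a polynomial Jacobian comes from the work of Katz and Rogers [11] on the Kakeya problem.

**Lemma 3.1** *Let $X$, $X_\nu$ and $\Sigma$ range over definable families of bounded subsets of $R^n$, with $\operatorname{vol}\Sigma=0$. Let $\varphi$ denote a polynomial curve of degree at most a fixed $k$.*

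*(a) Let $s_1,\dots,s_{nk+1}$ lie in a fixed bounded interval, at mutual distances at least $1$. The set of points $\varphi(0)$ such that $\varphi(s_\nu)\in X_\nu$ for all $\nu$ has volume at most $C\sum_\nu\operatorname{vol}X_\nu$.*

*(b) For $0<\delta\le1$, the set of points $\varphi(0)$ such that $\varphi(I)\subseteq X$ and $\varphi(\delta I)$ meets $\Sigma$ has volume at most $C\delta\operatorname{vol}X$.*

*(c) Fix $r$ and $\lambda>0$. Let $\mathcal A$ range over a definable family of collections of boxes of degree $r$. If $X$ has density at least $\lambda$ in every box of $\mathcal A$, their union has volume at most $C\operatorname{vol}X$.*

**Proof.** In each case let $E$ be the definable set in question. In (a) and (b), choose definably a curve $\varphi_x$ for each $x\in E$. Its coefficients are smooth near almost every $x$. The function $J(x,s)=\det D_x\varphi_x(s)$ is a polynomial in $s$ of degree at most $nk$, and $J(x,0)=1$.

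(a) Lagrange interpolation gives $1\le C\sum_\nu|J(x,s_\nu)|$. Integrate over $E$ and apply (T1).

(b) Choose definably $s(x)\in\delta I$ with $\varphi_x(s(x))\in\Sigma$. Define another polynomial in $\sigma$ of degree at most $nk$ by
$$H(x,\sigma)=\nabla s(x)^{\top}\operatorname{adj}\big(D_x\varphi_x(\sigma)\big)\,\varphi_x'(\sigma).$$
For constants $u,\mu$ put $\sigma(x)=u+\mu s(x)$. The map $x\mapsto\varphi_x(\sigma(x))$ has Jacobian $J(x,\sigma(x))+\mu H(x,\sigma(x))$.

If $|u|\le1/2$ and $\mu\in\{0,1/(2\delta)\}$, this map takes values in $X$. Apply (T1), integrate over $u$, and use (R). With $\|\cdot\|$ the supremum norm on $I$, we obtain
$$\int_E\|J(x,\cdot)\|\,dx\le C\operatorname{vol}X,\qquad \int_E\|H(x,\cdot)\|\,dx\le C\delta\operatorname{vol}X .$$
For $u=0$ and $\mu=1$ the map takes values in a null set. Hence $J(x,s(x))=-H(x,s(x))$ almost everywhere, and
$$1=J(x,0)\le\|H(x,\cdot)\|+C\delta\|J(x,\cdot)\|.$$
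Integration over $E$ proves (b).

(c) Choose definably $A^x\in\mathcal A$ and $z(x)\in I^n$ with $A^x(z(x))=x$. For $\xi\in2I^n$ put $\Phi_\xi(x)=A^x(z(x)+\xi)$. Its Jacobian $J(x,\xi)$ is a polynomial in $\xi$ of bounded degree, with $J(x,0)=1$.

The set of $\xi$ with $\Phi_\xi(x)\in X$ has measure at least $\lambda$. By (R), the integral of $|J(x,\cdot)|$ over this set is at least $c$. Integrate over $x$, change the order of integration, and apply (T1) for each $\xi$. □

The second lemma finds one large box. It is in the spirit of the parametrization theorems of Yomdin [20] and of Pila and Wilkie [17].

**Lemma 3.2** *Let $a,\kappa>0$, and let $r\ge1$ be an integer with $(r+1)\kappa>2n(a+3)$. Let $F:Q\to[0,1]$ and the family $S_t\subseteq Q$ be definable. For all small $t>0$ with $\operatorname{vol}S_t\ge t^a$, the set $S_t$ contains a box of degree $r$ and volume at least $t^\kappa\operatorname{vol}S_t$ on which $F$ is within $t^2$ of a polynomial of degree at most $r^n$.*

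**Proof.** For $S\subseteq[0,1]^j$, let $S[w]\subseteq[0,1]^{j-1}$ be the set of points over which the fiber of $S$ contains an open interval of length $w$. Put $\mu=\sup_w w\operatorname{vol}S[w]$. By (T1),
$$\operatorname{vol}S\le C\int_0^1\operatorname{vol}S[w]\,dw\le C\int_0^1\min(1,\mu/w)\,dw=C\mu\,(1+\log(1/\mu)).$$
Applying this $n$ times gives $w_1,\dots,w_n\in(0,1]$ such that $S_t[w_n]\cdots[w_1]$ is nonempty and
$$w_1\cdots w_n\ge c\operatorname{vol}S_t/\log^n(1/t). \tag{4}$$
A definable choice of the left endpoints of the intervals gives a map
$$\Phi:(0,1)^n\to S_t,\qquad \Phi_j(u)=g_j(u_1,\dots,u_{j-1})+w_ju_j .$$

The functions $g_j$ and $F\circ\Phi$ are bounded and belong to fixed definable families. For any such function $g$, (T1) gives $\int|\nabla g|\le C$. So $g$ is $C^1$ with bounded gradient on a definable set of volume at least $1/2$, and by (T3) this set contains a cube of side $c$. Repeat the argument on that cube for the partial derivatives and for the other functions. After finitely many steps we have a cube of side $c'$, with center $u^\circ$, on which all these functions have derivatives up to order $r+1$ bounded by $C$.

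Let $\Delta=t^{\kappa/(2n)}$, and let $T_j$ be the Taylor polynomial of degree $r$ of $g_j$ at $u^\circ$. Define
$$A_j(z)=T_j(u^\circ+\Delta z)+w_j(u_j^\circ+\Delta z_j).$$
For $z\in I^n$, solve $\Phi(u)=A(z)$ one coordinate at a time, writing $u=u^\circ+\Delta z+e$. While the earlier coordinates remain in the cube,
$$|e_j|\le \frac{C}{w_j}\Big(\Delta^{r+1}+\max_{i<j}|e_i|\Big).$$
By (4), $|e_j|\le C\Delta^{r+1}/(w_1\cdots w_j)=o(t^2)$. Thus $u$ does remain in the cube, and $A(I^n)\subseteq S_t$.

The box has volume $(2\Delta)^nw_1\cdots w_n\ge t^\kappa\operatorname{vol}S_t$. Finally, $F(A(z))$ is within $t^2$ of the Taylor polynomial of $F\circ\Phi$ evaluated at $u^\circ+\Delta z$. Substitute $z=A^{-1}(x)$. □

The third lemma says that, for small $t$, every point of a definable family can be predicted from slightly larger values of $t$.

**Lemma 3.3** *Let $a,\kappa>0$ be rational, and let $k$ be an integer with $(k+1)\kappa>a$. Let $U_t\subseteq Q$ be a definable family. For all small $t$ and every $x\in U_t$ there is a polynomial curve $\varphi$ of degree at most $k$ such that*
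$$\varphi(0)=x,\qquad \operatorname{dist}\big(\varphi(s),U_{t(1+s)}\big)\le t^a\quad\text{for }0\le s\le t^\kappa .$$

**Proof.** The pairs $(t,x)$ for which this fails form a definable set. If it contains arbitrarily small $t$, we can definably choose such a point $x(t)\in U_t$ for every small $t$. Let $\varphi$ be the Taylor polynomial of $s\mapsto x(t(1+s))$ at $0$. By (T2), its error on $[0,t^\kappa]$ is at most $Ct^{(k+1)\kappa}\le t^a$. This contradicts the choice of $x(t)$. □

## 4 Recovery of discontinuous functions

We first consider bounded errors, which may depend on the past in any way.

**Theorem 4.1** *For integers $n,p\ge1$ and $\eta>0$ there are constants $C_0,c_0>0$ and a randomized algorithm with input $\varepsilon$ having the following property. Let $F:Q\to[0,1]$ be tame, let $\varepsilon\le\varepsilon_0(F,p,\eta)$, and suppose each evaluation of $F$ has error at most $\varepsilon$. Then the algorithm makes at most $\varepsilon^{-\eta}$ evaluations. With probability at least $1-\exp(-\varepsilon^{-c_0})$ it returns a semialgebraic function $G$ with*
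$$\operatorname{vol}\{x\in Q:|G(x)-F(x)|>C_0\varepsilon\}\le\varepsilon^p .$$

The algorithm repeatedly corrects a model of $F$. The set on which the model is wrong soon becomes too small to be hit by chance. We therefore enclose it in a definable family indexed by a tolerance $t$, and follow that family from larger tolerances down to $t=\varepsilon$. A local fit then repairs the model on most of the set.

**Parameters.** Let $\kappa$ be the reciprocal of an integer, with $(6n+11)\kappa\le\eta$. Put $a=p+1$, and take $r,k$ from Lemmas 3.2 and 3.3. Polynomials $P$ approximating $F$ have degree at most $r^n$.

There are levels $i=0,\dots,L$, where $L=a/\kappa$. At level $i$ and tolerance $t$ put
$$V=t^{i\kappa},\qquad \delta=t^{3\kappa}.$$
A box of degree $r$ in $Q$ is *fat* if its volume is at least $Vt^{2\kappa}$. Its *core* is $A(\delta I^n)$. We write $\operatorname{cen}S$ for the set of centers of fat boxes contained in $S$.

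With $h=\varepsilon^{2\kappa}$, the algorithm uses the tolerances
$$T=\{\varepsilon(1+h)^\nu:\ \nu=0,1,\dots\}\cap\big(0,\,1/\log(1/\varepsilon)\big].$$
For small $\varepsilon$ there are at most $\varepsilon^{-3\kappa}$ of them. Only finitely many definable families will occur, and none depends on $\varepsilon$. So every statement valid for small $t$ holds throughout $T$ when $\varepsilon$ is small.

**Sampling.** To *sample* a set $D$ is to evaluate $F$ at $\lceil\varepsilon^{-(6n+7)\kappa}\rceil$ independent uniform points of $D$. A null set contains no box and is not sampled.

Suppose $\operatorname{vol}D\le V\varepsilon^{-\kappa/2}$. Then each fat box in $D$, and its core, has relative measure at least $\varepsilon^{(3n+5/2)\kappa}$. Apply (T4) with $\gamma=\varepsilon^{(3n+3)\kappa}$. Except with probability $\exp(-c\varepsilon^{-\kappa})$, the sample is *faithful*: in all these boxes and cores, the sample frequencies of the sets of a given definable family differ from their densities by $o(1)$, uniformly.

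Density itself need not be definable. As in Karpinski and Macintyre [10], we replace it by a finite average. Given a definable family and any fixed precision, (T4) provides a finite list $\Theta\subset I^n$ with the following property. For all boxes $A$ of degree $r$ and all $X$ in the family, the fraction of $z\in\Theta$ with $A(z)\in X$ approximates the density to that precision. We call this fraction the *$\Theta$-density*. It is definable, and it applies to cores as well, since they are boxes.

**Definition 4.1** *A ladder of length $l$ at level $i$ consists of nonrandom definable families $X^0_t\subseteq\dots\subseteq X^l_t\subseteq Q$, independent of $\varepsilon$, with $\operatorname{vol}X^l_t=O(V)$ as $t\downarrow0$.*

*The ladder is tested if, for each $t\in T$ and $1\le j\le l$, the algorithm has a rule that uses one evaluation at $x$, accepts every $x\in X^{j-1}_t$ and rejects every $x\notin X^j_t$.*

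*The ladder is located if, for the same $t$ and $j$, the algorithm holds a set $\hat X^j_t$ with $X^{j-1}_t\subseteq\hat X^j_t\subseteq X^j_t$.*

The algorithm never knows the families themselves. The gaps between consecutive rungs absorb the errors of evaluation and sampling. The next two propositions hold on the event that all samples are faithful, and their proofs check the volume condition for every set sampled.

**Proposition 4.1** *From a tested ladder $X^0,\dots,X^l$ one obtains, by sampling $l|T|$ sets, a located ladder $U^0,\dots,U^l$ at the same level. Moreover, $U^0_t$ contains every fat box contained in $X^0_t$.*

**Proof.** Take $\Theta$ with precision $4^{-l-2}$. Let $U^j_t$ be the union of the fat boxes in which $X^j_t$ has $\Theta$-density at least $4^{-j}$. These families are definable and increasing in $j$, and $U^0$ has the stated property. By Lemma 3.1(c), their volumes are $O(V)$.

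Fix $j\ge1$ and go through $T$ in decreasing order. At each $t$ we first construct a set $D_t$ with
$$U^{j-1}_t\subseteq D_t,\qquad \operatorname{vol}D_t\le V\varepsilon^{-\kappa/2}. \tag{5}$$
For the $nk+1$ largest tolerances take $D_t=Q$. Here $1/V\le(2\log(1/\varepsilon))^a$, so (5) holds.

For the remaining $t$ put $s_\nu=(1+h)^\nu-1$, $\nu=1,\dots,nk+1$. Then $s_\nu\le t^\kappa$, and the sets $\hat U^j_{t(1+s_\nu)}$ have already been constructed. Let $D_t$ consist of all points $\varphi(0)\in Q$, where $\varphi$ has degree at most $k$ and
$$\operatorname{dist}\big(\varphi(s_\nu),\hat U^j_{t(1+s_\nu)}\big)\le t^a\quad\text{for all }\nu .$$
Since $\hat U^j\supseteq U^{j-1}$ at those tolerances, Lemma 3.3 gives the inclusion in (5).

Also $\hat U^j\subseteq U^j$ at those tolerances. So we may apply Lemma 3.1(a), with nodes $s_\nu/h$, to the definable sets $U^j_{t(1+s_\nu)}+2t^a\mathbf B$. Together with (T3) this gives $\operatorname{vol}D_t\le C(V+t^a)=O(V)$, which proves (5). The constant comes from the fixed family $U^j$ and does not grow from step to step.

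Now sample $D_t$ and apply the $j$-th rule to the sample points. Let $\hat U^j_t$ be the union of the fat boxes in $D_t$ in which the accepted fraction is at least $2\cdot4^{-j}$.

A box defining $U^{j-1}_t$ lies in $D_t$, and $X^{j-1}_t$ has $\Theta$-density at least $4\cdot4^{-j}$ in it. By faithfulness this box is included. Conversely, accepted points lie in $X^j_t$, so $X^j_t$ has $\Theta$-density at least $4^{-j}$ in every included box. Thus $U^{j-1}_t\subseteq\hat U^j_t\subseteq U^j_t$. □

**Proposition 4.2** *Suppose the algorithm has a tested ladder $X^0,\dots,X^{3l+1}$ at level $i<L$, and a function $G$ with $|G-F|\le C_1\varepsilon$ outside $X^0_\varepsilon$. By sampling $(2l+2)|T|$ sets it obtains a tested ladder $Z^0,\dots,Z^l$ at level $i+1$, and a function $G'$ with $|G'-F|\le C_2\varepsilon$ outside $Z^0_\varepsilon$. Here $C_2$ depends only on $C_1,n,r,l$.*

**Proof.** Apply Proposition 4.1 to $X^l,\dots,X^{3l+1}$. This gives a located ladder $U^0,\dots,U^{2l+1}$, where $U^0$ contains all fat boxes in $X^l$. For each $t\in T$ sample $\hat U^{2l+1}_t$, which has volume $O(V)$ and contains all the sets $\hat U^j_t$. From now on we omit the index $t$.

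*The new ladder.* For $0\le j\le l$ put $\tau_j=4^{l-j}t$ and $\lambda_j=4^{-j-2}$. Evaluation errors are at most $\varepsilon\le\tau_j$. Take $\Theta$ with precision $\lambda_l/10$ for the family of sets $\{|P-F|>\tau\}$.

Call a fat box *$j$-regular* if there is a polynomial $P$ such that $|P-F|\le\tau_j$ at the center, and $\{|P-F|>\tau_j\}$ has $\Theta$-density at most $\lambda_j$ in the core. Let $Y^j$ be the set of centers of fat boxes in $U^{l+1+j}$ that are not $j$-regular. Put
$$Z^j=\big(X^j\setminus\operatorname{cen}U^{l-j}\big)\cup Y^j .$$
These families are definable and increasing in $j$.

*Volume.* We show that both parts of $Z^l$ have volume less than $Vt^\kappa$ for small $t$. Since $Vt^\kappa\ge t^a$, a part violating this bound would contain a fat box by Lemma 3.2.

A fat box in $X^l\setminus\operatorname{cen}U^0$ lies in $X^l$, hence in $U^0$. Its center then belongs to $\operatorname{cen}U^0$, a contradiction.

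Suppose next that $Y^l$ contains a fat box $W$ on which $F$ is within $t^2$ of a polynomial. Each $x\in W$ is the center of a fat box $A$ in $U^{2l+1}$ that is not $l$-regular. The core of $A$ therefore cannot lie in $W$. So for some $z\in I^n$ the curve $s\mapsto A(sz)$ meets $\partial W$ at a parameter $|s|\le\delta$. This curve stays in $U^{2l+1}$ for $s\in I$. Lemma 3.1(b), for curves of degree $r$, gives
$$Vt^{2\kappa}\le\operatorname{vol}W\le C\delta V=CVt^{3\kappa},$$
which is false for small $t$. Thus $Z^0,\dots,Z^l$ is a ladder at level $i+1$.

*Tests.* Let $1\le j\le l$, and suppose $F$ has been evaluated at $x$. Say that a fat box centered at $x$ *passes* if some $P$ is within $2\tau_j$ of the observed values at $x$ and at all but a fraction $2\lambda_j$ of the sample points in its core. For boxes in $\hat U^{2l+1}$, faithfulness gives
$$j\text{-regular}\ \Longrightarrow\ \text{passes}\ \Longrightarrow\ (j-1)\text{-regular}. \tag{6}$$
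The second implication uses $3\tau_j\le\tau_{j-1}$ and $\lambda_{j-1}=4\lambda_j$.

The new $j$-th rule accepts $x$ in either of two cases:

1. The old $j$-th rule accepts $x$, and $x\notin\operatorname{cen}\hat U^{l-j+1}$.
2. Some fat box in $\hat U^{l+1+j}$ centered at $x$ does not pass.

The first case includes every point of $X^{j-1}\setminus\operatorname{cen}U^{l-j+1}$, and only points of $X^j\setminus\operatorname{cen}U^{l-j}$. By (6), the second includes every point of $Y^{j-1}$, and only points of $Y^j$. One evaluation at $x$ serves both cases, so the ladder is tested.

*The new function.* Let $t=\varepsilon$. For $x\in\operatorname{cen}\hat U^{l+1}$, choose a fat box $A$ in $\hat U^{l+1}$ centered at $x$. If possible, choose a polynomial $\hat P$ within $2\tau_0$ of the observed values at all but a fraction $1/8$ of the sample points in its core, and put $G'(x)=\hat P(x)$. In all other cases put $G'(x)=G(x)$. No evaluation at $x$ is used.

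Let $x\notin Z^0$. If $x\notin\operatorname{cen}\hat U^{l+1}$, then $x\notin\operatorname{cen}U^l$. Hence $x\notin X^0$, and the old bound applies.

Otherwise the chosen box lies in $U^{l+1}$, and it is $0$-regular because $x\notin Y^0$. Let $P$ be the corresponding polynomial. It is an admissible choice for $\hat P$, so $\hat P$ exists. By faithfulness, $|\hat P-P|\le4\tau_0$ on at least half of the core. Applying (R) to $z\mapsto(\hat P-P)(A(\delta z))$ gives $|\hat P(x)-P(x)|\le C\tau_0$, with $C$ depending only on $n,r$. Since $|P(x)-F(x)|\le\tau_0=4^l\varepsilon$, the proof is complete. □

**Proof of Theorem 4.1.** Put $l_L=0$ and $l_i=3l_{i+1}+1$. At level $0$ take $G=0$ and the ladder of length $l_0$ whose members all equal $Q$, with rules that accept every point.

Apply Proposition 4.2 $L$ times. The final function has error at most $C_0\varepsilon$ outside a set of volume $O(\varepsilon^{p+1})$, which is at most $\varepsilon^p$ for small $\varepsilon$.

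In total $O(\varepsilon^{-3\kappa})$ sets are sampled, so the number of evaluations is $O(\varepsilon^{-(6n+10)\kappa})\le\varepsilon^{-\eta}$. Each set is determined before its sample is drawn, and it satisfies the volume condition if the earlier samples were faithful. The probability of any unfaithful sample is therefore at most $\exp(-\varepsilon^{-\kappa/2})$.

All sets and rules held by the algorithm are given by first-order formulas over the real field in the data. Its choices can thus be made semialgebraically, and $G$ is semialgebraic. □

Now let an *observation* at $x$ be a random number with mean $F(x)$ and variance at most $\sigma^2$, drawn independently of the past. A simulation $f(x,\omega)$ with a fresh $\omega$ is an example.

**Theorem 4.2** *There is an algorithm, whose only inputs are $n$ and $N$, that makes at most $N$ observations and returns a function $G_N:Q\to[0,1]$ with the following property. For every tame $F:Q\to[0,1]$, all $\eta,p>0$ and all $N\ge N_0(F,\sigma,\eta,p)$, with probability at least $1-N^{-2}$,*
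$$\operatorname{vol}\{x\in Q:|G_N(x)-F(x)|>N^{-1/2+\eta}\}\le N^{-p}. \tag{7}$$

**Proof.** Estimate a value from $M$ observations by the median of $\lceil\log^2N\rceil$ group means, as in Nemirovski and Yudin [14]. By the inequalities of Chebyshev and Hoeffding, the error is at most $C\sigma M^{-1/2}\log N$, except with probability $\exp(-c\log^2N)$.

Let $J=\lfloor(\log N)^{1/4}\rfloor$. For $j=4,\dots,J$, run the algorithm of Theorem 4.1 with exponents $1/j$ and $4j$ in place of $\eta$ and $p$, and with $\varepsilon=N^{-1/2+1/j}$. Allow it $N^{1/(2j)}\ge\varepsilon^{-1/j}$ evaluations, and divide $N/(2J)$ observations equally among them. Let $G^j$ be its output, or $0$ if it cannot finish within this allowance. Put $e_j=N^{-1/2+2/j}$.

Partition $Q$ according to the truth values of all inequalities $|G^i-G^{i'}|\le4e_j$ with $4\le i,i',j\le J$. There are at most $2^{J^3}=N^{o(1)}$ parts. Draw one uniform point in each part of positive volume, and divide the remaining $N/2$ observations equally among these points. On each such part let $G_N$ be the candidate closest to the estimate at its point. Put $G_N=0$ on null parts, and truncate to $[0,1]$.

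Fix $j$ and let $N$ be large. With probability $1-N^{-3}$ or more, the following hold:

- All estimates in run $j$ have error at most $\varepsilon$.
- All estimates at the drawn points have error at most $e_j$.
- We have $|G^j-F|\le e_j$ outside a set $E$ of volume at most $N^{-j}$.

For the last item, apply Theorem 4.1 to the run with errors truncated at $\varepsilon$. By the first item, that run coincides with the actual one.

Suppose the point drawn in a part is outside $E$. There $G^j$ is within $2e_j$ of the estimate, so the selected candidate is within $4e_j$ of $G^j$. By construction the last bound then holds on the whole part.

The parts whose points fall in $E$ have expected total volume $\operatorname{vol}E$. By Markov's inequality, this total exceeds $N^{3-j}$ with probability at most $N^{-3}$. Hence $|G_N-F|\le5e_j$ outside a set of volume $2N^{3-j}$. Choose $j$ with $2/j<\eta$ and $j>p+3$. □

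## 5 Averaged functions and constrained problems

Extend $F$ and $G_N$ by zero outside $Q$. For a bounded probability density $\psi$, the averaged function of [8], [9] is $F^\theta(x)=\int F(x-\theta z)\psi(z)\,dz$.

**Corollary 5.1** *Let $F:Q\to[0,1]$ be tame and let $\eta,q>0$. For all large $N$, with probability at least $1-N^{-2}$,*
$$\sup_{\theta\ge N^{-q}}\ \sup_{x\in R^n}|G_N^\theta(x)-F^\theta(x)|\le2N^{-1/2+\eta}.$$

**Proof.** By (7), the difference is at most $N^{-1/2+\eta}+\|\psi\|_\infty\theta^{-n}N^{-p}$. Take $p=nq+1$. □

Thus the smoothing radius may decrease as any power of $N$ without changing the exponent of the statistical error.

We now add noisy inequality constraints to (1), (2). For $\beta\in R^m$ put
$$v(K,\beta)=\inf\{F_0(x):\ x\in K,\ F_i(x)\le\beta_i,\ i=1,\dots,m\}.$$
Let $\hat F_i$ be the estimate of $F_i$ given by Theorem 4.2, using $N$ observations of each function. Fix $\eta>0$, $p\ge1$ and $q>0$, and put
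$$e=N^{-1/2+\eta},\qquad \rho=N^{-p},\qquad K_\rho=(K+\rho\mathbf B)\cap Q .$$

An exact minimizer of $\hat F_0$ might lie in the exceptional set. We therefore use a sublevel set of prescribed volume:
$$S(\lambda)=\{x\in K_\rho:\ \hat F_0(x)\le\lambda,\ \hat F_i(x)\le\beta_i+2e\ \text{ for } i\ge1\},$$
$$\hat v=\min\{\lambda:\operatorname{vol}S(\lambda)\ge N^{-q}\}.$$
Let $\hat x$ be a uniform random point of $S(\hat v)$. This requires no further observations.

**Theorem 5.1** *Let $F_0,\dots,F_m:Q\to[0,1]$ be tame and form a thick system with exponent $b$, and let $q>bp$. For all large $N$ the following holds with probability at least $1-(m+1)N^{-2}$, simultaneously for all compact $K\subseteq Q$ and all $\beta$ for which the problem is feasible. The value $\hat v$ satisfies*
$$v(K_\rho,\beta+3e\mathbf 1)-e\ \le\ \hat v\ \le\ v(K,\beta)+2e . \tag{8}$$
*For each such problem, with probability at least $1-N^{-2}$ over the draw of $\hat x$,*
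$$\operatorname{dist}(\hat x,K)\le N^{-p},\qquad F_0(\hat x)\le v(K,\beta)+3e,\qquad F_i(\hat x)\le\beta_i+3e\quad(i\ge1). \tag{9}$$

**Proof.** By Theorem 4.2, with the stated probability $|\hat F_i-F_i|\le e$ for all $i$ outside one set $E$ of volume at most $N^{-q-2}$. This event does not involve $K$ or $\beta$.

Let $x$ be feasible. The set in Definition 2.3 lies in $K_\rho$. Since $\rho\le e$, its part outside $E$ lies in $S(F_0(x)+2e)$. That part has volume at least $N^{-bp}-N^{-q-2}\ge N^{-q}$. The function $\operatorname{vol}S(\lambda)$ is right continuous, so $\hat v$ is well defined and the upper bound in (8) follows.

Every point of $S(\hat v)\setminus E$ lies in $K_\rho$ and satisfies $F_0\le\hat v+e$ and $F_i\le\beta_i+3e$. These points make up at least a fraction $1-N^{-2}$ of $S(\hat v)$. This proves the lower bound in (8), and (9). □

By Proposition 2.1, the theorem covers strongly lsc systems of globally subanalytic functions, and of expectations of bounded globally subanalytic integrands. The set $K$ need not be tame or have interior. No multiplier or Slater condition is used.

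**Remark.** The observations do not depend on $q$. If $b$ is unknown, a given problem can be solved with $N$ more observations of each function. Draw $\hat x$ for $q=1,\dots,\lceil\log N\rceil$ and estimate all $F_i$ at these points to within $e$. Among the points whose estimated constraints are at most $\beta_i+4e$, select the one with the least estimated objective. For large $N$ some $q$ in the list exceeds $bp$, so (9) holds with $5e$ in place of $3e$, with probability $1-O(N^{-2})$.

## 6 On the limits of recovery procedures

The exponent $1/2$, the exceptional set and adaptive sampling are all necessary, even for semialgebraic strongly lsc functions of one variable.

**Proposition 6.1** *Consider any sequence of randomized algorithms using $N$ observations.*

*(a) Let $F_u(x)=|x-u|$ be observed with standard normal noise, and let $u_N$ be the output. For almost every $u\in[0,1]$,*
$$\liminf_{N}\ \mathbf P_u\big(|u_N-u|\le N^{-1/2}/\log N\big)=0 .$$

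*(b) Let $F_u=\mathbf 1_{\{x>u\}}$ be observed exactly, and let $G_N$ be the output. For almost every $u\in[0,1]$, almost surely, $\operatorname{vol}\{|G_N-F_u|\ge1/2\}>3^{-N}$ for all large $N$. If the observation points are chosen in advance, the same holds with $N^{-3}$ in place of $3^{-N}$.*

**Proof.** (a) Put $\alpha=N^{-1/2}/\log N$, and let $\pi_N(u)$ be the probability in question. If $|u-u'|\le N^{-1/2}$, the Gaussian likelihood ratio satisfies
$$\mathbf E_{u'}(d\mathbf P_u/d\mathbf P_{u'})^2\le\exp(N|u-u'|^2)\le3 .$$
By the Cauchy–Schwarz inequality, $\pi_N(u)^2\le3\,\mathbf P_{u'}(|u_N-u|\le\alpha)$. The integral of the right side over $u$ is at most $6\alpha$. Covering $[0,1]$ by at most $2\sqrt N$ intervals of length $N^{-1/2}$ gives $\int_0^1\pi_N^2\le12/\log N$. Apply Fatou's lemma.

(b) Fix the random choices of the algorithm. There are at most $2^N$ possible outputs, or $N+1$ if the points are chosen in advance. For one output, the parameters $u$ with error volume at most $w$ form a set of diameter at most $2w$. Both $\sum_N(2/3)^N$ and $\sum_N(N+1)N^{-3}$ converge. Apply the Borel–Cantelli lemma and Fubini's theorem. □

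In (a), an approximate minimizer of $F_u$ is an estimate of $u$ of the same accuracy. So is, up to a factor $2$, any $u_N$ for which $F_{u_N}$ fits a recovered function as in (7). Hence the exponent $1/2$ cannot be increased in Theorem 4.2 or Theorem 5.1.

Two limitations remain. First, the threshold $N_0$ must depend on $F$, since a tame function may have an arbitrarily small isolated well. The results therefore give no stopping rule. Second, the algorithm manipulates semialgebraic sets of high degree, and we claim no practical bound on its arithmetic cost. We do not know whether the factor $N^\eta$ in (7) can be replaced by a power of $\log N$ for subanalytic functions.
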